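\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Stochastic Optimization of\\
Areas Under Precision-Recall Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SOAP algorithm of Qi, Luo, Xu, Ji and Yang maximizes a smooth surrogate of
average precision by keeping one moving average for each of the $n_+$ positive
examples. Their main result bounds the mean squared gradient over $T$ iterations
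by $O(n_+^{2/5}/T^{2/5})$, for SGD-style and AMSGrad updates. We give a short,
self-contained proof of both statements. It treats the model and the moving
averages as one variable and applies the ordinary descent argument to one smooth
function of that variable. The error of the moving averages cancels within each
iteration, so no recursion for it has to be derived or solved. The same argument
covers all mini-batch sizes, and shows that SOAP attains $O(\sqrt{n_+/T})$ when
only its step sizes are changed.
\end{abstract}

\section{Introduction}

When positive examples are rare, classifiers are often judged by the area under
the precision-recall curve (AUPRC), which is estimated by average precision (AP).
Training on AP is difficult because the precision at each positive example is a
ratio of two sums over the whole data set, so a mini-batch gives a biased
gradient. The SOAP algorithm of Qi et al.~\cite{qi} tracks these sums by moving
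averages, and it converges with mini-batches of constant size.

The algorithm is brief, but its analysis takes eight lemmas. There are two
reasons. First, a moving average is refreshed only when its example is sampled,
whereas its target moves at every iteration. Second, the Adam-style update adds
momentum and a random scaling to a gradient that is already biased. Later work
has streamlined the treatment of the first issue, but still goes through a
separate recursion for the error of the moving averages.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}\itshape
Does the convergence of SOAP follow from the textbook argument for SGD, without a
separate analysis of the moving averages?
\end{minipage}}
\end{center}

We show that it does. Add a multiple of the mean squared tracking error to the
objective, and expand the sum to first order along one iteration. The model step
gains a multiple of the squared gradient and loses at most a multiple of the
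tracking error. The moving-average step gains a multiple of the tracking error.
With the right weight the last two terms cancel, and summing over the iterations
proves the theorem. The Adam-style update needs one summation by parts in
addition. No result from the literature is used beyond elementary calculus and
probability.

\section{Related Work}

\noindent{\bf AUPRC Optimization.}
Qi et al.~\cite{qi} group the iterations by the sampled positive example, bound
the moments of the waiting time between two visits, and sum a recursion in each
group. MOAP~\cite{moap} and SOX~\cite{sox} reach the order $\sqrt{n_+/T}$ by
modifying the algorithm, in particular by adding gradient momentum. Wang and
Yang~\cite[Lemma~2]{sox} avoid waiting times by studying the error averaged over
\emph{all} positive examples, and they interpret the moving average as block
coordinate descent on that error. We take both ideas from them. Their recursion,
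a version of which also appears in~\cite[Section~3.1]{msvr}, gives the simplest
earlier route to the SGD-style theorem that we know. Section~\ref{sec:compare}
compares it with ours.

\medskip\noindent{\bf Stochastic Compositional Optimization.}
The modern analysis of moving-average tracking is due to Wang, Fang and
Liu~\cite{scgd}. The work closest to ours is that of Chen, Sun and
Yin~\cite{alset}; see also~\cite{shen}. They use a potential of the same form as
ours, and they discovered that smoothness of the tracked map gives the rate
$T^{-1/2}$ without momentum. Their method updates the entire inner variable at
every iteration, and their proof combines separate lemmas for the two levels.
Viewing an iteration as descent on a smooth function of its whole state is the
classical pseudogradient approach of Polyak and Tsypkin~\cite{pt}.

\medskip\noindent{\bf Adam-style Methods.}
AMSGrad was introduced in~\cite{amsgrad}. Its analysis in~\cite{qi} builds
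on~\cite{scsc}. We instead remove the momentum by summation by parts, a device
that Alacaoglu et al.~\cite[Lemma~1]{alacaoglu} used for non-compositional
problems.

\section{The Proposed Analysis}

{\bf Notations.}
The data are $(\x_j,y_j)$, $j=1,\dots,n$, with $y_j\in\{1,-1\}$. The index $i$
runs over the positive examples, numbered $1,\dots,n_+$. The model is
$\w\in\R^d$. Norms are Euclidean for vectors and spectral for matrices. We write
$\E_t$ for expectation given everything before the draws of iteration $t$.

\subsection{Background on AP and SOAP}

Let $\ell(\w;\x_j,\x_i)\ge0$ be a surrogate for the indicator that $\x_j$ scores
at least as high as $\x_i$. Define
\[
g(\w;\x_j,\x_i)=\ell(\w;\x_j,\x_i)\begin{pmatrix}\mathbf I(y_j=1)\\1\end{pmatrix},
\qquad g_i(\w)=\frac1n\sum_{j=1}^n g(\w;\x_j,\x_i),\qquad f(\z)=-\frac{z_1}{z_2}.
\]
The objective, a surrogate of $-\mathrm{AP}$, is
$P(\w)=\frac1{n_+}\sum_i f(g_i(\w))$.

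At iteration $t$, SOAP draws a uniformly random set $\B_t^+$ of $B_+$ positive
examples and a batch $\B_t$ of $B$ uniformly distributed examples, independently
of each other and of the past. Put $p=B_+/n_+$. (The analysis in~\cite{qi} takes
$B_+=1$.) Let $\tilde g_{t,i}$ be the average of $g(\cdot\,;\x_j,\x_i)$ over
$\B_t$, and let $\Pi(\z)=(z_1,\max\{z_2,u_0\})$ be clipping at a level $u_0$.
With $\gamma\in(0,1]$, the moving averages $\bu_{t,i}\in\R^2$ are updated by
\begin{align*}
\delta_{t,i}&=\gamma\,(\tilde g_{t,i}(\w_t)-\bu_{t,i}),
&\bu_{t+1,i}&=\Pi(\bu_{t,i}+\delta_{t,i}) &&\text{if } i\in\B_t^+,\\
\delta_{t,i}&=0, &\bu_{t+1,i}&=\bu_{t,i} &&\text{otherwise.}
\end{align*}
The gradient estimator uses the new averages and the same batch:
\[
G_t=\frac1{B_+}\sum_{i\in\B_t^+}\nabla\tilde g_{t,i}(\w_t)^\top\nabla f(\bu_{t+1,i}).
\]
The \emph{SGD-style} update is $\w_{t+1}=\w_t-\alpha G_t$. The \emph{Adam-style}
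update is
\begin{equation}\label{eq:adam}
\begin{aligned}
h_{t+1}&=\eta_1h_t+(1-\eta_1)G_t, & v_{t+1}&=\eta_2\hat v_t+(1-\eta_2)G_t^2,\\
\w_{t+1}&=\w_t-\alpha D_{t+1}h_{t+1}, & D_t&=\operatorname{diag}(\epsilon+\hat v_t)^{-1/2},
\end{aligned}
\end{equation}
with $\epsilon>0$, and either $\hat v_{t+1}=\max(\hat v_t,v_{t+1})$ (AMSGrad) or
$\hat v_{t+1}=v_{t+1}$ (Adam). Squares and maxima act coordinatewise.

\subsection{Convergence Analysis}

\begin{ass}\label{ass}
For all $i,j$, the function $\ell(\cdot\,;\x_j,\x_i)$ takes values in $[0,M]$, is
$C_\ell$-Lipschitz, and has an $L_\ell$-Lipschitz gradient. Moreover,
$\ell(\cdot\,;\x_i,\x_i)\ge C>0$.
\end{ass}

This is Assumption~1(b) of~\cite{qi}, with the nonnegativity of the loss, which
is used there too, written out. Their conditions (a) and (c) follow from it. As
in~\cite{qi}, $u_0$ is a positive lower bound on the second coordinates of all
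$g_i(\w)$, for instance $C/n$. Set
\[
U=[0,M]^2,\qquad \Omega=[0,M]\times[u_0,M].
\]
The initial averages are arbitrary points of $U$, such as mini-batch estimates.
Constants, including those in $O(\cdot)$, depend only on $M,u_0,C_\ell,L_\ell$
and, for the Adam-style update, on $\eta_1$ and $\epsilon$. All these quantities
are also treated as constants in~\cite{qi}. We do not optimize the dependence on
them.

The proof concerns a single function. For a weight $\lambda\in(0,1]$, let
\[
\Phi(\w,\bu)=P(\w)+\frac{\lambda}{n_+}\sum_i q_i(\w,\bu_i),
\qquad q_i(\w,\z)=\tfrac12\|\z-g_i(\w)\|^2 .
\]
The first lemma says that all of its ingredients are bounded and smooth.

\begin{lem}\label{lem:reg}
Under Assumption~\ref{ass}, we have $-1\le P\le0$ and $g_i(\w)\in\Omega$, and
the points $\bu_{t,i}$ and $\bu_{t,i}+\delta_{t,i}$ lie in $U$. There is a
constant $K\ge1$ such that
\begin{itemize}
\item[(a)] $\operatorname{diam}U$, $\|\nabla g_i\|$, $\|\nabla\tilde g_{t,i}\|$,
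$\|\nabla P\|$ and $\|G_t\|$ are at most $K$;
\item[(b)] $\nabla f$ on $\Omega$, $\nabla P$ on $\R^d$, and $\nabla q_i$ on
$\R^d\times U$ are $K$-Lipschitz.
\end{itemize}
\end{lem}

Along the iterations, write $\Phi_t=\Phi(\w_t,\bu_t)$ and
\[
\s_t=\nabla_\w\Phi(\w_t,\bu_t),\qquad \Delta_t=\w_{t+1}-\w_t,\qquad
\Xi_t=\frac1{n_+}\sum_i\|\bu_{t,i}-g_i(\w_t)\|^2 .
\]
The second lemma is Taylor's inequality for $\Phi$, together with the fact that
$\s_t$ and $\E_tG_t$ are both close to $\nabla P(\w_t)$. It holds for either
update of the model.

\begin{lem}\label{lem:step}
Under Assumption~\ref{ass}, with $A=2K^6$,
\begin{gather}
\E_t\Phi_{t+1}-\Phi_t\le\E_t\big[\ip{\s_t}{\Delta_t}+K\|\Delta_t\|^2\big]
-\lambda p\gamma\,(\Xi_t-K^3\gamma),\label{eq:taylor}\\
\max\big\{\|\s_t-\nabla P(\w_t)\|^2,\ \|\E_tG_t-\nabla P(\w_t)\|^2\big\}
\le A\,(\Xi_t+\gamma).\label{eq:close}
\end{gather}
\end{lem}

\noindent{\bf Remark:}
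Neither inequality says that $\Xi_t$ is small, and we never need to show that it
is. We choose $\lambda$ so that its two occurrences cancel.

\medskip
The parameters prescribed in~\cite{qi} are
\begin{equation}\label{eq:par}
\alpha=\frac1{n_+^{2/5}T^{3/5}},\qquad \gamma=\frac{n_+^{2/5}}{T^{2/5}},\qquad T>n_+ .
\end{equation}
Write $\mathcal G_T=\E\big[\frac1T\sum_{t=1}^T\|\nabla P(\w_t)\|^2\big]$.
Part (b) of the next theorem is Theorem~1 of~\cite{qi}.

\begin{thm}\label{thm:sgd}
Under Assumption~\ref{ass}, SOAP with the SGD-style update and any batch sizes
satisfies the following.
\begin{itemize}
\item[(a)] There is a constant $c>0$ such that
$\mathcal G_T\le O\big(\frac1{\alpha T}+\gamma\big)$ whenever $0<\alpha\le cp\gamma$.
\item[(b)] With the parameters~\eqref{eq:par}, $\mathcal G_T\le O\big(n_+^{2/5}/T^{2/5}\big)$.
\end{itemize}
\end{thm}

\noindent{\bf Remark:}
For $T\ge1/p$, the choice $\gamma=(pT)^{-1/2}$ and $\alpha=cp\gamma$ in (a) gives
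the faster rate $O(\sqrt{n_+/(B_+T)})$. We have not seen this stated for SOAP
itself. The bound for SOX~\cite{sox} has the same order in $n_+$, $B_+$ and $T$,
and it also improves with $B$, which ours does not.

\medskip
For the Adam-style update we start from $h_1=\hat v_1=0$ or, more generally, from
any values with $\|h_1\|\le K$ and $\hat v_1\in[0,K^2]^d$.

\begin{thm}\label{thm:adam}
Under Assumption~\ref{ass}, let $\eta_1\in[0,1)$ and $\eta_2\in[0,1]$. Put
$\rho=d/T$ for AMSGrad and $\rho=1-\eta_2$ for Adam. SOAP with the
update~\eqref{eq:adam} and any batch sizes satisfies the following.
\begin{itemize}
\item[(a)] There is a constant $c>0$ such that
$\mathcal G_T\le O\big(\frac1{\alpha T}+\gamma+\rho\big)$ whenever $0<\alpha\le cp\gamma$.
\item[(b)] With the parameters~\eqref{eq:par}, $\mathcal G_T\le O\big(n_+^{2/5}/T^{2/5}+\rho\big)$.
\end{itemize}
\end{thm}

\noindent{\bf Remark:}
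For AMSGrad, (b) gives Theorem~2 of~\cite{qi}, where $d$ is absorbed into the
constant. The condition $\eta_1\le\sqrt{\eta_2}\le1$ stated there formally allows
$\eta_1=1$. That value must be excluded, since the update then ignores all
gradients, and the proof in~\cite{qi} does assume $\eta_1<\sqrt{\eta_2}<1$. We
need no relation between $\eta_1$ and $\eta_2$.

\section{Comparison with Earlier Proofs}\label{sec:compare}

{\bf SGD-style update.}
The simplest earlier route that we know starts from a descent inequality for $P$
and a bound on the bias of $G_t$. It then needs the recursion of~\cite{sox,msvr},
which here takes the form
\[
\E\,\Xi_{t+1}\le(1-c'p\gamma)\,\E\,\Xi_t+O\Big(p\gamma^2+\frac{\alpha^2}{p\gamma}\Big)
\]
for a constant $c'>0$. This involves three further steps:
\begin{enumerate}
\item a bias-variance decomposition of the refreshed averages, combined with the
errors of the others;
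\item Young's inequality, with a weight tuned to $p\gamma$, to move the targets
from $\w_t$ to $\w_{t+1}$;
\item summing the recursion and substituting the result into the descent inequality.
\end{enumerate}
The outcome is the five-term bound
$\frac1{\alpha T}+\alpha+\frac1{p\gamma T}+\gamma+\frac{\alpha^2}{p^2\gamma^2}$.
Our proof keeps the descent inequality, applied to $\Phi$, and the bias bound,
and omits these three steps. What it adds is a one-line bound on
$\s_t-\nabla P(\w_t)$ and a trivial case when $T/n_+$ is bounded. The term
$\alpha^2/(p\gamma)^2$, which comes from step 2 and causes the exponent $2/5$,
never arises. The proof in~\cite{alset} also avoids that term, but does so by
refining the recursion and cancelling an additional squared mean step against
the descent lemma.

\medskip\noindent{\bf Adam-style update.}
The proof in~\cite{qi} adds a weighted Cauchy--Schwarz bound on the step, a
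recursion for three inner products, and a Lyapunov function with a momentum
correction. Here these are replaced by identity~\eqref{eq:parts} below and its
sum over $t$.

\section{Conclusions and Outlook}

Both convergence theorems for SOAP follow from descent on one smooth function of
the model and the moving averages, and so does a faster rate. The argument relies
on the boundedness of the loss in Assumption~\ref{ass}. It would be useful to
have an equally short proof for coupled compositional problems with unbounded
inner functions, and one that also shows the benefit of a large inner batch.

\appendix

\section{Analysis of the SGD-style Update}

\subsection{Proof of Theorem~\ref{thm:sgd}}

\begin{proof}
In any inner product space,
\begin{equation}\label{eq:angle}
2\ip ab\ge\|x\|^2-\|a-x\|^2-\|b-x\|^2,
\end{equation}
because the left side minus the right side equals $\|a+b-x\|^2$.

(a) Let $c=1/A$ and $\lambda=A\alpha/(p\gamma)$, so that $\lambda\le1$ and
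$\alpha\le\gamma$. By~\eqref{eq:angle} with $x=\nabla P(\w_t)$, and
by~\eqref{eq:close},
\[
\ip{\s_t}{\E_tG_t}\ge\tfrac12\|\nabla P(\w_t)\|^2-A(\Xi_t+\gamma).
\]
Since $\Delta_t=-\alpha G_t$, inequality~\eqref{eq:taylor} gives
\begin{align*}
\E_t\Phi_{t+1}-\Phi_t
&\le-\tfrac\alpha2\|\nabla P(\w_t)\|^2+A\alpha(\Xi_t+\gamma)+K^3\alpha^2
-A\alpha(\Xi_t-K^3\gamma)\\
&\le-\tfrac\alpha2\|\nabla P(\w_t)\|^2+3AK^3\alpha\gamma .
\end{align*}
Take expectations and sum over $t$. As $-1\le\Phi_t\le K^2$, we obtain
\[
\mathcal G_T\le\frac{4K^2}{\alpha T}+6AK^3\gamma .
\]

(b) The parameters~\eqref{eq:par} satisfy $1/(\alpha T)=\gamma<1$ and
$\alpha/(p\gamma)\le n_+\alpha/\gamma=\sqrt\gamma$. If $\sqrt\gamma\le c$, part
(a) gives $\mathcal G_T\le O(\gamma)$. Otherwise
$\mathcal G_T\le K^2\le K^2\gamma/c^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}

\begin{proof}
Each $g(\cdot\,;\x_j,\x_i)$ takes values in $U$, and its Jacobian is bounded by
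$\sqrt2C_\ell$ and is $\sqrt2L_\ell$-Lipschitz. The averages $g_i$ and
$\tilde g_{t,i}$ inherit these properties. The choice of $u_0$ gives
$g_i(\w)\in\Omega$, and $0\le[g_i]_1\le[g_i]_2$ gives $-1\le P\le0$. Since $U$ is
convex and $\Pi(U)\subseteq\Omega\subseteq U$, induction shows that $\bu_{t,i}$
and $\bu_{t,i}+\delta_{t,i}$ lie in $U$.

The function $f$ is infinitely differentiable near the compact convex set
$\Omega$, so $\nabla f$ is bounded and Lipschitz on $\Omega$. This bounds $G_t$,
which evaluates $\nabla f$ only at clipped points. Finally,
\[
\nabla P=\frac1{n_+}\sum_i\nabla g_i^\top\nabla f(g_i),\qquad
\nabla_\z q_i=\z-g_i,\qquad \nabla_\w q_i=-\nabla g_i^\top(\z-g_i)
\]
are formed from bounded Lipschitz maps by differences, products, compositions and
averages. Hence they are bounded and Lipschitz, with constants depending only on
$M,u_0,C_\ell,L_\ell$. Let $K$ be the largest of $1$, $\sqrt2M$ and the constants
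above.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Let $\e_i=\bu_{t,i}-g_i(\w_t)$. We have $\|\delta_{t,i}\|\le K\gamma$. Example
$i$ is sampled with probability $p$, independently of $\B_t$, so
\begin{equation}\label{eq:moments}
\E_t\delta_{t,i}=-p\gamma\,\e_i,\qquad \E_t\|\delta_{t,i}\|^2\le pK^2\gamma^2 .
\end{equation}
Clipping does not increase the distance to a point of $\Omega$, so for every $i$
\begin{equation}\label{eq:clip}
\|\bu_{t+1,i}-\z\|\le\|\bu_{t,i}+\delta_{t,i}-\z\|\qquad\text{for all }\z\in\Omega .
\end{equation}

By~\eqref{eq:clip} with $\z=g_i(\w_{t+1})$, we have
$\Phi_{t+1}\le\Phi(\w_t+\Delta_t,\bu_t+\delta_t)$. Taylor's inequality on the
convex set $\R^d\times U^{n_+}$, with Lemma~\ref{lem:reg}(b) for each term of
$\Phi$ and $\lambda\le1$, then gives
\[
\Phi_{t+1}\le\Phi_t+\ip{\s_t}{\Delta_t}+K\|\Delta_t\|^2
+\frac\lambda{n_+}\sum_i\Big(\ip{\e_i}{\delta_{t,i}}+K\|\delta_{t,i}\|^2\Big).
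\]
Applying $\E_t$ and~\eqref{eq:moments} proves~\eqref{eq:taylor}.

For~\eqref{eq:close}, note that $\frac1{n_+}\sum_i\|\e_i\|\le\sqrt{\Xi_t}$. Hence
\[
\|\s_t-\nabla P(\w_t)\|=\Big\|\frac\lambda{n_+}\sum_i\nabla g_i(\w_t)^\top\e_i\Big\|
\le K\sqrt{\Xi_t}.
\]
Replacing each $\bu_{t+1,i}$ by $g_i(\w_t)$ in $G_t$ gives a vector whose
conditional mean is $\nabla P(\w_t)$. For $i\in\B_t^+$ these two points lie in
$\Omega$, and by~\eqref{eq:clip} they are within $\|\e_i\|+K\gamma$ of each
other. Therefore
\[
\|\E_tG_t-\nabla P(\w_t)\|
\le\E_t\Big[\frac{K^2}{B_+}\sum_{i\in\B_t^+}(\|\e_i\|+K\gamma)\Big]
\le K^2\big(\sqrt{\Xi_t}+K\gamma\big).
\]
Both distances are thus at most $K^3(\sqrt{\Xi_t}+\gamma)$, whose square is at
most $A(\Xi_t+\gamma)$ since $\gamma\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:adam} (Adam-style Update)}

\begin{proof}
By induction, $\|h_t\|\le K$ and $\hat v_t\in[0,K^2]^d$. Hence the diagonal
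entries of $D_t$ lie between $\mu=(\epsilon+K^2)^{-1/2}$ and
$\nu=\epsilon^{-1/2}$, and $\|\Delta_t\|\le\alpha\nu K$. Write
\[
\Delta_t=-\alpha D_tG_t+\alpha r_t,\qquad r_t=D_tG_t-D_{t+1}h_{t+1}.
\]
The first term is an SGD-style step whose scaling is known before the draws of
iteration $t$. The second is controlled by the following lemma, proved below.

\begin{lem}\label{lem:parts}
In the setting of Theorem~\ref{thm:adam}, if $\alpha\le\gamma$, then
$\sum_{t=1}^T\ip{\s_t}{r_t}\le O(1+\gamma T+\rho T)$ on every sample path.
\end{lem}

(a) Let $c=\min\{1,1/(\nu A)\}$ and $\lambda=\nu A\alpha/(p\gamma)$, so that
$\lambda\le1$ and $\alpha\le\gamma$. Inequality~\eqref{eq:angle} for the inner
product $\ip a{D_tb}$, together with~\eqref{eq:close}, gives
\[
\ip{\s_t}{D_t\E_tG_t}\ge\tfrac\mu2\|\nabla P(\w_t)\|^2-\nu A(\Xi_t+\gamma).
\]
When this is inserted into~\eqref{eq:taylor}, $\Xi_t$ cancels again:
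\[
\E_t\Phi_{t+1}-\Phi_t\le-\tfrac{\alpha\mu}2\|\nabla P(\w_t)\|^2
+\alpha\,\E_t\ip{\s_t}{r_t}+O(\alpha\gamma).
\]
Taking expectations, summing, and using Lemma~\ref{lem:parts}, we get
$\frac{\alpha\mu}2T\mathcal G_T\le2K^2+\alpha\,O(1+\gamma T+\rho T)$. Since
$\alpha\le1$, this is (a).

(b) As before, $1/(\alpha T)=\gamma$ and $\alpha/(p\gamma)\le\sqrt\gamma$. Use
(a) if $\sqrt\gamma\le c$, and $\mathcal G_T\le K^2\le K^2\gamma/c^2$ otherwise.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:parts}}

\begin{proof}
Put $m_t=D_th_t$. Substituting $(1-\eta_1)G_t=h_{t+1}-\eta_1h_t$ into $r_t$ gives
\begin{equation}\label{eq:parts}
(1-\eta_1)\,r_t=\eta_1(m_{t+1}-m_t)+(D_t-D_{t+1})h_{t+1}.
\end{equation}
Summation by parts gives
\[
\sum_{t=1}^T\ip{\s_t}{m_{t+1}-m_t}
=\ip{\s_{T+1}}{m_{T+1}}-\ip{\s_1}{m_1}-\sum_{t=1}^T\ip{\s_{t+1}-\s_t}{m_{t+1}}.
\]
The vectors $\s_t$, $m_t$ and $h_t$ are bounded by constants, so
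\[
\sum_{t=1}^T\ip{\s_t}{r_t}
\le O\Big(1+\sum_{t=1}^T\|\s_{t+1}-\s_t\|+\sum_{t=1}^T\|D_t-D_{t+1}\|\Big).
\]

By Lemma~\ref{lem:reg}(b),
$\|\s_{t+1}-\s_t\|\le2K\|\Delta_t\|+\frac K{n_+}\sum_i\|\bu_{t+1,i}-\bu_{t,i}\|$.
Each average moves by at most $K$ when it is first refreshed. From then on it
lies in $\Omega$, and it moves by at most $K\gamma$ per iteration,
by~\eqref{eq:clip} with $\z=\bu_{t,i}$. Since $\|\Delta_t\|\le\gamma\nu K$, the
first sum is $O(1+\gamma T)$.

For AMSGrad, the entries of $D_t$ are nonincreasing in $t$, so the second sum is
at most $\operatorname{tr}D_1\le\nu d$. For Adam, each coordinate of $\hat v_t$
changes by at most $(1-\eta_2)K^2$ per iteration, and $x\mapsto(\epsilon+x)^{-1/2}$
is $\nu^3$-Lipschitz on $[0,\infty)$. In both cases the second sum is $O(\rho T)$.
\end{proof}

\end{document}
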